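# A Cube-Root Law for Learning Tabular Softmax Policy Landscapes from Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectories are drawn from one policy, while an optimization landscape describes many. We determine how many trajectories are needed to recover the landscape of a tabular softmax policy on a Euclidean parameter ball of radius $r$. Let $H=1/(1-\gamma)$ be large, let rewards lie in $[0,1]$, and let $r$ lie between a constant multiple of $H^{-1/4}$ and $\sqrt H$. In the worst case over finite MDPs, at fixed confidence and accuracy $\epsilon\le1/3$, the answer is

$$\epsilon^{-2}\exp\Big(\Theta\Big(\min\big\{(r^4H\log(H/\epsilon))^{1/3},\ r^2\sqrt H\big\}\Big)\Big),$$

up to factors polynomial in $H$ and $\log(1/\epsilon)$. The upper bound does not depend on the numbers of states and actions. It uses one batch from the policy at the center of the ball, and it covers the objective, the gradient, the Hessian, and the non-degenerate stationary points of regularized objectives. The estimator reweights the observed transition counts. The lower bound holds with two actions, allows adaptive exploration, and applies even to finding a policy that competes with the ball. At unit radius and constant accuracy the exponent is of order $(H\log H)^{1/3}$, whereas that of importance sampling is at least linear in $H$.

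**Keywords:** Reinforcement Learning · Policy Gradient · Uniform Convergence · Sample Complexity.

## 1 Introduction

Policy gradient methods [1] maximize a non-concave objective from sampled trajectories. For tabular softmax policies, their behavior under exact gradients is well studied [2,3]. In supervised learning, exact guarantees can be transferred to sampled data by showing that the empirical and population landscapes are uniformly close [4]. Such a result applies to every optimizer, however often it revisits the data.

Liu [5] proposed this program for policy gradients. That paper states rates of order $\sqrt{|\mathcal S||\mathcal A|/n}$ for the objective, gradient and Hessian on a parameter ball, together with a correspondence of stationary points. Its covering argument uses the same trajectories at every parameter. However, the law of a trajectory depends on the parameter, and the average return of a fixed batch does not. Two questions therefore remain. Which function of the parameter should a batch define? How many trajectories make that function accurate on a given ball?

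There are two standard candidates. Importance sampling gives uniform guarantees without modeling the dynamics [6], and it supports trajectory reuse when the weights have bounded variance [7]. It suffers from the curse of horizon [8]. Already with one state, a parameter change of size $r\le1$ creates a relative entropy of order $Hr^2$ over $H$ steps, and the required sample size is exponential in this quantity [9]. Model-based estimates avoid this cost, but their uniform guarantees grow with the number of states [10].

We answer both questions for tabular softmax policies. Our empirical landscape is the value of the Markov chain of observed transition counts, after each action count is reweighted by the parameter change. Its error is controlled by the norm of that change and by the shift in state occupancy, with no dependence on $|\mathcal S|$ or $|\mathcal A|$ (Theorem 1). This holds even when most states are seen once or never. We then bound the occupancy shift on balls of radius $r\le\sqrt H$, which gives uniform convergence of the objective and its first two derivatives (Theorem 2). For large $H$ and $H^{-1/4}\lesssim r\le\sqrt H$, no algorithm improves the resulting exponent by more than a constant factor (Theorem 3). We know of no earlier bound on a ball of fixed radius that is both independent of $|\mathcal S||\mathcal A|$ and subexponential in $H$.

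Several lines of work are close to ours. Jia et al. [11] combine importance sampling with stitching at reachable states, for deterministic policy classes in layered MDPs, and [12] develops that theory further. Our exponent comes from repeated visits to the same state, which layered MDPs exclude. Kallus and Uehara [13] study efficient evaluation of a single policy defined by tilting the behavior policy. Relations among Monte Carlo, model-based and optimal unbiased value estimates appear in [14,15]. Our Lemma 2 is of this kind, and its proof uses the classical link between transition counts and Eulerian paths [16,17]. We also use the determinantal form of the value function [18], the idea behind entrywise perturbation bounds for Markov chains [19], and noisy search with backtracking [20].

## 2 Preliminaries

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transitions $\mathcal P$, rewards $R(s,a)\in[0,1]$, initial law $\rho$ and discount $\gamma$. Assume $H=1/(1-\gamma)\ge2$. For $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$ let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, and define

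$$V(\theta)=\mathbb E_\theta\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad d_\theta(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\theta(s_t=s).$$

We discard unreachable states. Fix a center $\theta_0$, and write $\mu=\pi_{\theta_0}$, $d_0=d_{\theta_0}$, $u=\theta-\theta_0$, $u_s=u(s,\cdot)$ and $\Theta=\{\theta:\|u\|_2\le r\}$. The letters $C$ and $c$ denote positive absolute constants.

We collect $n$ independent trajectories of $\mu$, stopping after each action with probability $1-\gamma$. A trajectory has $H$ actions on average. We view it as a path

$$\circ\to s_0\to(s_0,a_0)\to s_1\to\cdots\to\dagger$$

through $\mathcal X=\{\circ\}\cup\mathcal S\cup(\mathcal S\times\mathcal A)$, ending at a sink $\dagger$. Its transition kernel is

$$K(\circ,s)=\rho(s),\quad K(s,(s,a))=\mu(a|s),\quad K((s,a),s')=\gamma\mathcal P(s'|s,a),\quad K((s,a),\dagger)=1-\gamma.$$

A *model* is any kernel on these four types of edges that reaches $\dagger$ almost surely from every vertex. Its *tilt* by $u$ multiplies the probability of each edge $s\to(s,a)$ by $e^{u(s,a)}$ and renormalizes at $s$. Let $F_u(x)\in[0,1]$ be the expected reward of the last state-action pair when the tilted model starts at $x$. In the true model, $V(\theta)=HF_u(\circ)$.

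**Definition 1 (Empirical landscape).** Let $N(x,y)$ count the transitions $x\to y$ in the batch, and let $N(x)=\sum_yN(x,y)$. The empirical model is $\hat K(x,y)=N(x,y)/N(x)$. Hats denote quantities computed in this model; for example, $\hat\mu(a|s)=\hat K(s,(s,a))$. Set

$$\hat V_n(\theta)=H\hat F_u(\circ).$$

For the analysis, unvisited states use $\mu$ and unvisited pairs lead to $\dagger$. These conventions do not affect $\hat V_n$. Evaluating $\hat V_n$ requires one linear system on the visited states.

## 3 Uniform Convergence Results

### 3.1 Uniform Convergence of Objective

For $E\subseteq\mathcal S$, let $\chi_\theta(E)=\sum_{s\notin E}d_\theta(s)^2/d_0(s)$. This measures the occupancy shift outside $E$.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\ell=\log(2nH/\delta)$. With probability at least $1-\delta$, for all $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$ and all $E\subseteq\mathcal S$,*

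$$|\hat V_n(\theta)-V(\theta)|\le CH^5\ell^4\,e^{2\|u\|_\infty}(1+\|u\|_2)^2\sqrt{\frac{1+\chi_\theta(E)}{n}}+3H^3d_\theta(E).$$

The bound depends on the size of the parameter change, however many coordinates it has. It needs no mixing assumption and no lower bound on visitation probabilities.

### 3.2 Uniform Convergence of Gradient and Hessian

The worst-case occupancy shift on a ball is governed by

$$\Psi(r,L)=\min\big\{(r^4HL)^{1/3},\ r^2\sqrt H\big\}.$$

**Theorem 2.** *There is an absolute constant $A$ with the following property. Let $0<r\le\sqrt H$, let $\epsilon,\delta\in(0,1)$, and put $L=\log(2H/(\epsilon\delta))$. If*

$$n\ge\epsilon^{-2}(HL)^Ae^{A\Psi(r,L)},\tag{1}$$

*then with probability at least $1-\delta$, for all $\theta\in\Theta$,*

$$|\hat V_n(\theta)-V(\theta)|\le\epsilon,\quad\|\nabla\hat V_n(\theta)-\nabla V(\theta)\|_2\le\epsilon,\quad\|\nabla^2\hat V_n(\theta)-\nabla^2V(\theta)\|_{op}\le\epsilon.$$

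An optimizer that stays in $\Theta$ may thus reuse the batch for arbitrarily many adaptive queries.

### 3.3 A Matching Lower Bound

**Theorem 3.** *There are absolute constants $C_0,c>0$ with the following property. Let $H\ge C_0$, $C_0H^{-1/4}\le r\le\sqrt H$, $\epsilon\in(0,1]$ and $\theta_0=0$. There is a family of two-action MDPs on a common finite state space for which the following holds. Suppose an algorithm collects $n$ trajectories, of any lengths and with any adaptive choice of actions. Suppose that on each member, with probability at least $2/3$, it returns a policy of value at least $\max_\Theta V-\epsilon$. Then*

$$n\ge cH^2\epsilon^{-2}e^{c\Psi(r,\log(H/\epsilon))}.$$

Let $n^*$ be the minimax number of trajectories needed to estimate $V$ within $\epsilon$ uniformly on $\Theta$ with probability $2/3$. The worst case is over all finite MDPs and centers. Such an estimate yields a $3\epsilon$-optimal point of $\Theta$, so Theorems 2 and 3 combine as follows.

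**Corollary 1.** *Let $H$ and $r$ be as in Theorem 3, let $\epsilon\le1/3$, and put $L=\log(H/\epsilon)$. Then*

$$cH^2\epsilon^{-2}e^{c\Psi(r,L)}\le n^*\le(HL)^C\epsilon^{-2}e^{C\Psi(r,L)}.$$

*Remark 1.* At constant accuracy and in this range of radii, $n^*$ is polynomial in $H$ exactly when $r=O(H^{-1/4}\sqrt{\log H})$. The corresponding radius for importance sampling is at most of order $H^{-1/2}\sqrt{\log H}$. At $r=1$ we obtain $\log n^*=\Theta((H\log H)^{1/3})$. As $\epsilon\to0$, the second term of $\Psi$ takes over.

*Remark 2.* The hard instances have a number of states exponential in $\Psi$. For small state spaces, bounds polynomial in $|\mathcal S||\mathcal A|$ can be better.

### 3.4 Proof Sketch

The empirical kernel may be far from the true one. Nevertheless, its expected visit counts from any frequently visited vertex are accurate in Euclidean norm. Up to a negligible remainder, they are the conditional expectation of a first-visit Monte Carlo average given the transition counts (Lemma 2). Jensen's inequality then transfers dimension-free concentration to the empirical model. A Bellman residual identity turns this into Theorem 1 without covering the parameter space.

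To bound the occupancy shift, we split $u$ at a threshold $\alpha$. The large entries change occupancies by a factor of at most $e^{r^2/\alpha}$, however often their states are visited. The small entries cost about $e^{t\alpha^2}$ over $t$ steps. Balancing the two gives the exponent $(r^4t)^{1/3}$. Both landscapes extend holomorphically to discs of inverse polynomial radius, so closeness of values implies closeness of derivatives.

For the lower bound, a random walk across $M$ states acts as a coin. A toss takes about $M^2$ steps, and reversing its bias costs squared parameter norm about $1/M$. With $k$ such coins, a policy can steer to any of $2^k$ leaves. The constraints $kM^2\lesssim t$ and $k/M\lesssim r^2$ again give $k\approx(r^4t)^{1/3}$.

## 4 Characterizing the Stationary Points of the Landscape

Adding a constant to $\theta(s,\cdot)$ leaves the policy unchanged, so $\nabla^2V$ is always singular. We therefore allow a known $C^2$ regularizer $\Omega$, such as weight decay, and compare $J=V-\Omega$ with $\hat J=\hat V_n-\Omega$.

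**Definition 2.** A stationary point is *$\zeta$-non-degenerate* if every eigenvalue of the Hessian there has absolute value at least $\zeta>0$. Its *index* is the number of negative eigenvalues.

The passage from uniform convergence to stationary points is standard [4].

**Theorem 4.** *Suppose $\nabla^2J$ is $\beta$-Lipschitz on $\Theta$, and the conclusion of Theorem 2 holds with $\epsilon\le\min\{\zeta/8,\zeta^2/(8\beta)\}$. Let $\theta^*$ be a $\zeta$-non-degenerate stationary point of either $J$ or $\hat J$. Suppose the closed ball $B$ of radius $\zeta/(4\beta)$ around $\theta^*$ lies in $\Theta$. Then each of $J$ and $\hat J$ has exactly one stationary point in $B$. The two points are $\zeta/2$-non-degenerate, have the same index, and are at distance at most $2\epsilon/\zeta$.*

*Proof.* Let $W$ be the Hessian at $\theta^*$ of the function for which $\theta^*$ is stationary. On $B$, both Hessians are within $\zeta/4+2\epsilon\le\zeta/2$ of $W$. By Weyl's inequality they have the index of $W$, and their eigenvalues have absolute value at least $\zeta/2$.

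For $g\in\{J,\hat J\}$, the map $\theta\mapsto\theta-W^{-1}\nabla g(\theta)$ is $1/2$-Lipschitz on $B$. It moves $\theta^*$ by at most $\epsilon/\zeta$, which is at most half the radius of $B$. Hence it maps $B$ into itself and has a unique fixed point, within $2\epsilon/\zeta$ of $\theta^*$. □

## 5 Conclusion

One batch of trajectories determines the tabular softmax landscape on a parameter ball at a cost independent of the numbers of states and actions. For $H^{-1/4}\lesssim r\le\sqrt H$ and large $H$, reweighting transition counts attains the optimal order of the exponent, and adaptive exploration cannot improve it. We have not optimized the polynomial factors or matched the constants in the exponent. Larger radii and parametrizations that share weights across states remain open.

## A Technical Lemmas

A *network* is a finite directed multigraph with distinguishable edges and an outer vertex $o$, in which every vertex $y$ has equal in-degree and out-degree $N(y)\ge1$. A *wiring* chooses, at each inner vertex, a bijection from incoming to outgoing edges. It splits the edges into paths from $o$ to $o$ and cycles avoiding $o$. It is *proper* if there are no such cycles. Let $\mathcal L$ be the matrix on inner vertices with entries $N(y)\mathbf 1\{y=y'\}-N(y,y')$, where $N(y,y')$ counts edges.

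**Lemma 1.** *(a) A network has $\det\mathcal L\cdot\prod_{y\ne o}(N(y)-1)!$ proper wirings.*

*(b) Suppose this number is positive. Let $i$ be an edge leaving $o$ and let $e$ be any edge. In a uniform proper wiring, the probability that the path starting with $i$ contains $e$ equals the expected number of traversals of $e$ by the following walk: start with $i$, choose outgoing edges uniformly, and stop at $o$.*

*Proof.* (a) By the BEST and matrix-tree theorems [17], a connected network has $\det\mathcal L\cdot\prod_y(N(y)-1)!$ Eulerian circuits with a prescribed first edge. Each proper wiring gives $(N(o)-1)!$ of them. For a disconnected network both sides vanish.

(b) If $e$ leaves $o$ or $i$ enters $o$, both sides equal $\mathbf 1\{e=i\}$. Otherwise let $y$ be the tail of $e$ and $z$ the head of $i$. The expectation for the walk is $\mathcal L^{-1}(z,y)$.

Form a second network by replacing $e$ with an edge $e'$ from $y$ to $o$ and an edge from $o$ to the head of $e$. Form a third from the second by fusing $e'$ and $i$ into one edge $y\to z$. The three networks have the same wirings, and a wiring proper for the third is proper for the second.

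A wiring is proper for the first, with $e$ on the path of $i$, exactly when it is proper for the second and the path of $i$ ends with $e'$. This holds exactly when it is proper for the second but not the third.

The matrices of these last two networks differ by one in entry $(y,z)$, and they agree with $\mathcal L$ outside row $y$. The difference of their determinants is therefore the $(y,z)$ cofactor of $\mathcal L$, which is $\det\mathcal L\cdot\mathcal L^{-1}(z,y)$. Now apply (a). □

Assign to each edge $x\to y$ the vector $\varphi(x,y)\in\mathbb R^{\mathcal S}\times\mathbb R$ defined as follows. Its first part is the indicator of $x$ if $x$ is a state, and zero otherwise. Its last coordinate is $R(x)$ if $y=\dagger$, and zero otherwise. Extend $\varphi$ additively to paths.

Let $\Phi(x)=(G(x,\cdot),F_0(x))$ be the mean of $\varphi$ over an untilted path from $x$. Thus $G(x,s)$ is the expected number of visits to $s$, and $\sum_sG(x,s)\le H$ in the true model.

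Let $p_x$ be the probability that a trajectory visits $x$, and let $m(x)\le Hp_x$ be its expected number of visits. Let $n_x$ be the number of sampled trajectories that visit $x$. If $n_x\ge1$, let $\bar\Phi(x)$ be the average of $\varphi$ over their suffixes from the first visit to $x$. Write $\mathbf N$ for the full table of transition counts.

**Lemma 2.** *On the event $N(x)\ge1$,*

$$\hat\Phi(x)=\mathbb E[\bar\Phi(x)\mid\mathbf N]+\xi_x,$$

*where $\xi_x$, set to zero off this event, satisfies $\mathbb E\|\xi_x\|_1\le2He^{-np_x}$.*

*Proof.* The numbers $N(y)/n$ solve the occupancy equations of the empirical model. Hence $\hat\Phi(\circ)=\bar\Phi(\circ)$, and we may assume $x\ne\circ$.

The counts define a network by merging $\circ$ and $\dagger$ into $o$. A proper wiring gives $n!$ ordered tuples of paths with labelled edges. Each ordered batch with these counts has $\prod N(y,y')!$ labellings. So, for any symmetric function $g$ of the batch,

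$$\mathbb E[g;\ \text{counts}=\mathbf N]=\varpi(\mathbf N)\sum_{\text{proper wirings}}g,\qquad\varpi(\mathbf N)=n!\prod_{y,y'}\frac{K(y,y')^{N(y,y')}}{N(y,y')!}.\tag{2}$$

Now merge $x$ into $o$ as well, and let $\mathcal W$ be the set of proper wirings of the resulting network. Each $w\in\mathcal W$ has $N(x)$ paths that start at $x$. Let $\psi(w)$ be the sum of $\varphi$ over them, and let $k(w)$ be the number that end at $\dagger$.

Consider an excursion of the empirical model from $x$, stopped on reaching $x$ or $\dagger$. By Lemma 1(b), the mean of $\varphi$ on this excursion is the average of $\psi/N(x)$ over $\mathcal W$. Likewise, its probability of ending at $\dagger$ is the average of $k/N(x)$. The renewal identity gives

$$\hat\Phi(x)=\sum_{\mathcal W}\psi\Big/\sum_{\mathcal W}k.$$

Contract the paths of $w$ to edges and apply Lemma 1(a), with $x$ as the only inner vertex. This shows that $w$ extends to a proper wiring of the original network in $k(w)(N(x)-1)!$ ways. Every extension has $n_x=k(w)$ and $\bar\Phi(x)=\psi(w)/k(w)$. By (2), the stated identity holds with

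$$\xi_x=\sum_{w:\,k(w)=0}\psi(w)\Big/\sum_{\mathcal W}k.$$

This vector is nonnegative. By (2) again,

$$\mathbb E\xi_x=\sum_{\mathbf N}\varpi(\mathbf N)(N(x)-1)!\sum_{w:\,k(w)=0}\psi(w),$$

where the outer sum is over feasible tables with $N(x)\ge1$.

A wiring with $k(w)=0$ and $N(x)=j$ consists of $n$ trajectories avoiding $x$ and $j$ excursions returning to $x$. These can be ordered in $n!\,j!$ ways. Let $f$ be the true return probability at $x$, and let $\varphi_x=\mathbb E[\varphi(\text{excursion});\text{return}]$. Counting labellings as in (2) and dropping the feasibility restriction, we get, entrywise,

$$\mathbb E\xi_x\le(1-p_x)^n\sum_{j\ge1}\frac{(j-1)!}{j!}\,jf^{j-1}\varphi_x=(1-p_x)^n\frac{\varphi_x}{1-f}\le(1-p_x)^n\Phi(x).$$

Finally, $\|\Phi(x)\|_1\le2H$. □

**Lemma 3.** *Let $\ell=\log(2nH/\delta)$ and $\Lambda=CH^3\ell^4$, with $C$ large enough. With probability at least $1-\delta$, for all $x\in\mathcal X$ and $s\in\mathcal S$,*

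$$\sum_{s'}\hat G(x,s')\le\Lambda,\qquad\|\hat\Phi(x)-\Phi(x)\|_2\le\frac{\Lambda}{\sqrt{nm(x)}},\qquad\|\hat\mu(\cdot|s)-\mu(\cdot|s)\|_2\le\frac{\Lambda}{\sqrt{nm(s)}}.$$

*Proof. Empirical horizon.* With probability at least $1-\delta/2$, every trajectory has at most $T=CH\ell$ edges. Take a function $g$ on the visited vertices with $g(\dagger)=0$, and use the inner product weighted by $N(x)$. Let $\mathcal D(g)$ be the sum of $(g(x)-g(y))^2$ over all observed transitions.

Telescoping along trajectories gives $\langle g,(I-\hat K)g\rangle\ge\mathcal D(g)/2$. Cauchy–Schwarz along each trajectory gives $\langle g,g\rangle\le T^2\mathcal D(g)$. Hence $e^{-t(I-\hat K)}$ has norm at most $e^{-t/(2T^2)}$, and

$$(e^{-t(I-\hat K)}\mathbf 1)(x)\le\min\{1,\sqrt{nT}\,e^{-t/(2T^2)}\}.$$

Integrating over $t\ge0$ bounds the expected absorption time from $x$ by $T^2(2+\log(nT))\le CH^2\ell^3$. The same bound is immediate at unvisited vertices.

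*Rare vertices.* Suppose $np_x<C_1\ell$, where $C_1$ is a large constant. Both errors are at most $CH^2\ell^3$, and $nm(x)\le C_1H\ell$. The claims follow.

*Frequent vertices.* At most $3nH$ vertices remain, since $\sum_xp_x\le3H$. Symmetrization and the Kahane–Khintchine inequality [21] give, for i.i.d. centered Euclidean vectors and $\lambda\ge2$,

$$\Big(\mathbb E\Big\|\frac1k\sum_{i\le k}Y_i\Big\|_2^\lambda\Big)^{1/\lambda}\le C\sqrt{\lambda/k}\,\big(\mathbb E\|Y_1\|_2^\lambda\big)^{1/\lambda}.\tag{3}$$

Given which trajectories visit $x$, their suffixes are i.i.d. The vector $\varphi$ of a suffix has mean $\Phi(x)$ and $L^\lambda$ norm at most $CH\lambda$. The Chernoff bound $\mathbb P(n_x<np_x/2)\le e^{-np_x/8}$ gives

$$\mathbb E[n_x^{-\lambda/2};n_x\ge1]\le(C\lambda/(np_x))^{\lambda/2}.$$

Thus $(\bar\Phi(x)-\Phi(x))\mathbf 1\{n_x\ge1\}$ has $L^\lambda$ norm at most $CH\lambda^2/\sqrt{np_x}$. By Jensen's inequality, so does its conditional expectation given $\mathbf N$.

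Take $\lambda=C_1\ell$, and apply Markov's inequality to this conditional expectation and to $\xi_x$. By Lemma 2, outside an event of probability $CH\sqrt n\,e^{-C_1\ell/8}$,

$$n_x\ge np_x/2\qquad\text{and}\qquad\|\hat\Phi(x)-\Phi(x)\|_2\le CH\ell^2/\sqrt{np_x}.$$

For a frequent state $s$, generate its successive actions from an i.i.d. list. Apply (3) and Markov's inequality to every prefix of length $k\le nT$. Outside probability $nTe^{-C_1\ell}$, all these prefixes have error at most $C\sqrt{\ell/k}$. We use this at $k=N(s)\ge np_s/2$.

A union bound over frequent vertices, together with $p_x\ge m(x)/H$, completes the proof. □

In any model, let $\mu$ denote its own untilted policy and let $\pi$ be the tilt by $u$. Put $Z_s=\sum_a\mu(a|s)e^{u(s,a)}$, and let $P_u$ be the substochastic state-to-state kernel under $\pi$. Identify a map $f:\mathcal S\to\mathcal A$ with its indicator vector, so that $\langle u,f\rangle=\sum_su(s,f(s))$.

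**Lemma 4.** *For every model there are a law $\nu$ on maps $f$, independent of the rewards, and numbers $v_f\in[0,1]$ such that, for all $u$,*

$$F_u(\circ)=\frac{\mathbb E_\nu[e^{\langle u,f\rangle}v_f]}{\mathcal Z(u)},\qquad\mathcal Z(u):=\mathbb E_\nu e^{\langle u,f\rangle}=\frac{\det(I-P_u)}{\det(I-P_0)}\prod_sZ_s.$$

*Proof.* Write $F_u(\circ)=\rho^\top(I-P_u)^{-1}c_u$. Here $\rho$ is the model's initial law and $c_u(s)=\sum_a\pi(a|s)K((s,a),\dagger)R(s,a)$. Row $s$ of $[I-P_u,\ c_u]$ is the $\pi(\cdot|s)$-average of the rows for single actions. Put $\pi(f)=\prod_s\pi(f(s)|s)$. By multilinearity,

$$\det(I-P_u)=\sum_f\pi(f)w_f,\qquad F_u(\circ)\det(I-P_u)=-\det\begin{pmatrix}I-P_u&c_u\\ \rho^\top&0\end{pmatrix}=\sum_f\pi(f)a_f,$$

where $w_f$ and $a_f$ are the same expressions for the deterministic policy $f$.

If the state-to-state kernel is multiplied by a factor below one, then $w_f>0$ and $a_f/w_f$ is an expected terminal reward. Letting the factor tend to one shows $0\le a_f\le w_f$. Take $\nu(f)\propto\mu(f)w_f$, and take $v_f=a_f/w_f$ on its support. □

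**Lemma 5.** *Suppose a model has $\sum_sG(x,s)\le\Lambda$ for all $x$, where $\Lambda\ge1$. Let $\|u\|_2\le r$, $\|h\|_2=1$ and $\kappa=1/(8\Lambda^2(r+1)^2)$. Then $t\mapsto F_{u+th}(\circ)$ extends holomorphically to $|t|\le\kappa$, with modulus at most $3$.*

*Proof.* For any tilt $u$, we have $(I-P_u)(I-P_0)^{-1}=I-B$, where

$$B(s,\cdot)=\sum_a(\pi-\mu)(a|s)\,G((s,a),\cdot).$$

Differentiating along the tilt gives $\|(\pi-\mu)(\cdot|s)\|_1\le\|u_s\|_\infty$. Hence $\|B\|_F\le\Lambda\|u\|_2$. Hadamard's inequality gives $\det(I-B)\le\exp(-\operatorname{tr}B+\|B\|_F^2/2)$.

Along the ray through $u$, the second derivatives of $\log Z_s$ and $B(s,s)$ are bounded in absolute value by $\|u_s\|_\infty^2$ and $\Lambda\|u_s\|_\infty^2$. By Lemma 4, there is therefore a fixed vector $\bar f$ such that

$$0\le\log\mathcal Z(u)-\langle u,\bar f\rangle\le2\Lambda^2\|u\|_2^2\qquad\text{for all }u.$$

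Here the upper bound forces $\bar f=\nabla\log\mathcal Z(0)$, and the lower bound then follows from convexity.

Let $X=\langle h,f-\bar f\rangle$ under the law proportional to $\nu(f)e^{\langle u,f\rangle}$. The last display gives $\mathbb Ee^{|X|}\le2e^{2\Lambda^2(r+1)^2}$. By Jensen's inequality, $\mathbb Ee^{\kappa|X|}\le3/2$. For complex $|t|\le\kappa$, it follows that $|\mathbb Ee^{tX}-1|\le1/2$ and $|\mathbb E[e^{tX}v_f]|\le3/2$. The ratio $\mathbb E[e^{tX}v_f]/\mathbb Ee^{tX}$ is the required extension. □

**Lemma 6 (Occupancy shift).** *Let $\theta\in\Theta$, $L\ge1$ and $q=r^4H$.*

*(a) If $d_\theta(E)\ge e^{-L}$, then*

$$\log\frac{d_\theta(E)}{d_0(E)}\le h(L):=1+3(qL)^{1/3}+6q^{1/4}\sqrt L.$$

*(b) There is a set $E$ with $d_\theta(E)\le e^{-L}$ and $\chi_\theta(E)\le e^{C(1+\Psi(r,L))}$.*

*Proof.* (a) Fix $\alpha>0$. Let $u'$ retain the entries of $u$ of absolute value above $\alpha$, and put $\theta'=\theta_0+u'$. The oscillation of $\langle u',f\rangle$ over $f$ is at most $\|u'\|_1\le r^2/\alpha$. Lemma 4, with reward $\mathbf 1\{s\in E\}$, gives

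$$d_{\theta'}(E)\le e^{r^2/\alpha}d_0(E).$$

Next run $\pi_\theta$ with geometric stopping. Its last state lies in $E$ with probability $d_\theta(E)$. It takes more than $t=\lceil H(L+2)\rceil\le4HL$ actions with probability at most $e^{-L-2}$.

Given the current state, the one-step log-likelihood ratio of $\pi_\theta$ to $\pi_{\theta'}$ lies in an interval of length $2\alpha$. Its mean is at most $\alpha^2/2$, by Hoeffding's lemma. By the maximal Azuma–Hoeffding inequality, outside probability $e^{-L-2}$, all partial sums up to time $t$ are at most

$$t\alpha^2/2+\alpha\sqrt{2t(L+2)}\le2HL\alpha^2+5\alpha\sqrt HL.$$

The two exceptional events have total probability at most $d_\theta(E)/2$. Changing measure outside them gives

$$\log\frac{d_\theta(E)}{d_0(E)}\le\log2+\frac{r^2}{\alpha}+2HL\alpha^2+5\alpha\sqrt HL.$$

Choose $\alpha=\min\{(r^2/(HL))^{1/3},\ rH^{-1/4}L^{-1/2}\}$.

(b) Let $E_L=\{s:d_\theta(s)>e^{h(L)}d_0(s)\}$. Part (a) forces $d_\theta(E_L)<e^{-L}$.

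If $L\le\sqrt q$, then $\Psi(r,L)=(qL)^{1/3}\ge q^{1/4}\sqrt L$. Take $E=E_L$, for which $\chi_\theta(E)\le e^{h(L)}$.

If $L>\sqrt q$, then $\Psi(r,L)=\sqrt q$, and we take $E=\emptyset$. Young's inequality gives $h(j)\le j/2+C(1+\sqrt q)$. Therefore

$$\chi_\theta(\emptyset)\le\sum_{j\ge0}e^{-j}e^{h(j+1)}\le e^{C(1+\sqrt q)}.\qquad\square$$

## B Proof of Theorem 1

Work on the event of Lemma 3. The rest of the proof is deterministic. Fix $u$, and write $\varrho=\|u\|_2$ and $\omega(s,a)=e^{u(s,a)}-1$. Define

$$b(s)=\hat F_u(s)-\sum_a\hat\mu(a|s)\hat F_u(s,a).$$

This is the difference between a tilted and an untilted average of numbers in $[0,1]$. Hence $|b(s)|\le\min\{1,\|u_s\|_2\}$.

The tilted Bellman equation reads $\sum_a\hat\mu(a|s)e^{u(s,a)}(\hat F_u(s,a)-\hat F_u(s))=0$. It gives

$$b(s)=\sum_a\hat\mu(a|s)\,\omega(s,a)\big(\hat F_u(s,a)-\hat F_u(s)\big).\tag{4}$$

The function $\hat F_u$ also solves the untilted empirical Bellman equations with an extra reward $b(s)$ at each state. Thus $\hat F_u(x)=\langle\hat\Phi(x),(b,1)\rangle$. Define its counterpart in the true model, and their difference, by

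$$U(x)=\langle\Phi(x),(b,1)\rangle,\qquad g(x)=\hat F_u(x)-U(x).$$

We have $|U|\le H+1$. Lemma 3 gives

$$|g(x)|\le\frac{(1+\varrho)\Lambda}{\sqrt{nm(x)}}.\tag{5}$$

The function $U$ satisfies the true Bellman equations at $\circ$ and at every state-action pair. At a state, its residual under $\pi_\theta$ is

$$D(s)=\sum_a\pi_\theta(a|s)\big(U(s,a)-U(s)\big),\qquad|D(s)|\le3H.$$

Telescoping along a trajectory of $\pi_\theta$ yields

$$F_u(\circ)-\hat F_u(\circ)=H\sum_sd_\theta(s)D(s)-g(\circ).\tag{6}$$

By definition, $U(s)=\sum_a\mu(a|s)U(s,a)+b(s)$. Combining this with (4), and writing $Z_s$ for the true normalizer,

$$Z_sD(s)=\sum_a\omega(s,a)\Big[(\mu-\hat\mu)(a|s)\big(\hat F_u(s,a)-\hat F_u(s)\big)-\mu(a|s)\big(g(s,a)-g(s)\big)\Big].$$

We have $|\omega(s,a)|/Z_s\le e^{2\|u\|_\infty}|u(s,a)|$. Also $m(s)=Hd_0(s)$ and $m(s,a)=m(s)\mu(a|s)$. Lemma 3, (5) and Cauchy–Schwarz over actions therefore give

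$$|D(s)|\le\frac{3e^{2\|u\|_\infty}(1+\varrho)\Lambda\,\|u_s\|_2}{\sqrt{nHd_0(s)}}.$$

In (6), use this bound outside $E$ and $|D|\le3H$ on $E$. Cauchy–Schwarz over states gives

$$|F_u(\circ)-\hat F_u(\circ)|\le\frac{(1+\varrho)\Lambda}{\sqrt n}\Big(1+3e^{2\|u\|_\infty}\varrho\sqrt{H\chi_\theta(E)}\Big)+3H^2d_\theta(E).$$

Multiplying by $H$ proves the theorem. □

## C Proof of Theorem 2

The right side of (1) increases continuously and without bound as $\epsilon$ decreases. We may therefore assume equality in (1).

Write $\Psi=\Psi(r,L)$ and $Q=AHL$, where $A\ge3$. All other constants below are independent of $A$. Since $r\le\sqrt H$, we have $\Psi\le HL$, and hence $\ell\le3Q$.

Work on the event of Lemma 3. Lemma 5 applies to both the true and the empirical model, with the same $\kappa$. It satisfies $Q^{-C}\le\kappa\le H^{-1/4}$. Put $\eta=\epsilon Q^{-C_2}$, where the constant $C_2$ is chosen below.

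*Values on a slightly larger ball.* Let $r'=r+\kappa$ and $L'=\log(6H^2/\eta)\le CL\log A$. Since $\Psi(\kappa,\cdot)\le1$ and $r\le1+\Psi$,

$$\Psi(r',L')\le C(1+\Psi)\log A,\qquad e^{2r'}(1+r')^2\le e^{C(1+\Psi)}.$$

For each $u$ with $\|u\|_2\le r'$, apply Theorem 1 with the set given by Lemma 6(b) for $r'$ and $L'$. This gives

$$|\hat F_u(\circ)-F_u(\circ)|\le\frac{Q^Ce^{C(1+\Psi)\log A}}{\sqrt n}+\frac\eta2.$$

For any fixed $C_2$, condition (1) makes the right side at most $\eta$ once $A$ is a large enough absolute constant.

*Derivatives.* Fix $\|u\|_2\le r$ and a unit vector $h$. Let

$$g(t)=\hat F_{u+th}(\circ)-F_{u+th}(\circ).$$

Then $|g|\le6$ on the complex disc of radius $\kappa$, and $|g|\le\eta$ on its real diameter.

Let $P$ be the Taylor polynomial of $g$ at zero of degree $d=\lceil\log_2(6/\eta)\rceil$. Cauchy's estimates give $|g-P|\le\eta$ on $[-\kappa/2,\kappa/2]$, so $|P|\le2\eta$ there. Markov's inequality for polynomials gives

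$$|g^{(j)}(0)|=|P^{(j)}(0)|\le2\eta\,(2d^2/\kappa)^j,\qquad j=0,1,2.$$

We have $d\le C(1+C_2)Q$ and $1/\kappa\le Q^C$. A large absolute $C_2$ thus makes the right side at most $\epsilon/H$. Multiply by $H$ and take the supremum over $u$ and $h$. The Hessians are symmetric, so this also bounds the operator norm. □

## D Proof of Theorem 3

Put $L=\log(H/\epsilon)$, $\Psi=\Psi(r,L)$ and $q=r^4H$. For a small absolute constant $c_0$, let

$$k=\lfloor c_0\Psi\rfloor,\qquad M=10+\lceil200k/r^2\rceil.$$

We choose $C_0$ after $c_0$, large enough in particular that $k\ge6$. Write $\sigma(x)=1/(1+e^{-x})$.

*Coins.* A coin is a corridor with states $-M+1,\dots,M-1$, entered at $0$. Action $-$ moves down. Action $+$ moves up with probability $2\sigma(-3/M)$ and down otherwise. Reaching $M$ is heads, and reaching $-M$ is tails.

Under the uniform policy the walk moves up with probability $\sigma(-3/M)$. By the gambler's ruin formula, heads has probability $\sigma(-3)<1/20$.

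To *activate* the coin, give action $+$ the logit $\beta$ at each of its states, where $\sigma(\beta)=e^{3/M}/2$. The walk then moves up with probability $\sigma(3/M)$, so heads has probability above $19/20$. Since $M\ge10$, we have $0<\beta\le10/M$. Activation therefore costs squared norm at most $200/M$. In both cases a toss takes at most $M^2$ steps in expectation.

*The MDPs.* Take a complete binary tree of depth $k$, and give each non-root node its own coin. The process starts at the root.

At an internal node, it tosses the left child's coin and moves to that child on heads. Otherwise it tosses the right child's coin and moves to that child on heads. After two tails it moves to the parent, or stays if it is at the root. Internal nodes take no time, because the exits of a coin lead directly to another coin or to a leaf.

From a leaf, both actions lead to one of two absorbing states, which have rewards $1$ and $0$. All other rewards are $1/2$. In $\mathcal M_0$, the two absorbing states are equally likely from every leaf. In $\mathcal M_v$, the probability of the rewarding state from leaf $v$ is raised to $1/2+\Delta$.

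For any policy $\pi$, let $f_v(\pi)=\mathbb E_\pi[\gamma^{\tau+1};\ \text{the leaf reached is }v]$, where $\tau$ is the arrival time. Then $\sum_vf_v(\pi)\le1$, and the value of $\pi$ in $\mathcal M_v$ is

$$H/2+\Delta Hf_v(\pi).\tag{7}$$

*Every leaf can be reached from the ball.* Let $\theta_v$ activate the $k$ coins on the path to $v$. Then $\|\theta_v\|_2^2\le200k/M\le r^2$.

Under $\pi_{\theta_v}$, each move in the tree decreases the distance $Y$ to $v$ by one with probability at least $9/10$. Otherwise it increases $Y$ by at most one. Thus $9^Y$ is a supermartingale.

To reach another leaf, the process must be at some distance $i\ge1$ from $v$ and later at distance $2i$. By the maximal inequality, this has probability at most $\sum_{i\ge1}9^{-i}=1/8$.

The drift of $Y$ bounds the expected number of moves by $5k/4$. Each move uses at most two tosses, so $\mathbb E\tau\le5kM^2/2$. With probability at least $3/4$, the process therefore reaches $v$ within $t=20kM^2$ steps.

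We have $(t+1)/H\le C(k/H+k^3/q)$. The definition of $\Psi$ and the bound $r\le\sqrt H$ give

$$k^3/q\le\min\{c_0^2k,\ c_0^3L\},\qquad k/H\le c_0L.$$

For small $c_0$ and large $C_0$, it follows that $2(t+1)/H\le\min\{k/8,L/2\}$. Since $\gamma\ge e^{-2/H}$,

$$f_v(\pi_{\theta_v})\ge p:=\tfrac34e^{-\min\{k/8,\,L/2\}}.$$

*Testing.* Set $\Delta=2\epsilon/(Hp)$. Then $\Delta\le\frac83e^{-L/2}\le1/4$. Let $\mathcal E_v$ be the event that the returned policy has $f_v\ge p/2$. By (7), success in $\mathcal M_v$ implies $\mathcal E_v$. Hence $\mathbb P_v(\mathcal E_v)\ge2/3$.

At most $2/p$ of these events hold at once. The average of $\mathbb P_0(\mathcal E_v)$ over leaves is therefore at most $2^{1-k}/p\le1/9$. Each trajectory visits at most one leaf. So some leaf $v$ has $\mathbb P_0(\mathcal E_v)\le1/3$ and is visited at most $3n2^{-k}$ times in expectation under $\mathcal M_0$.

The two MDPs differ only in the transition from $v$. Each use of that transition contributes relative entropy at most $3\Delta^2$. Pinsker's inequality and the chain rule give

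$$\frac29\le\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le9n2^{-k}\Delta^2.$$

Therefore

$$n\ge\frac{2^kH^2p^2}{162\,\epsilon^2}\ge cH^2\epsilon^{-2}e^{k/3}.$$

Since $k\ge c_0\Psi/2$, the theorem follows. □
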